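# When Do Ego-Network Histograms Determine a Graph?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Precomputed ego-network encodings are a cheap substitute for running a neural network on subgraphs, but it is not known how much of the graph they retain. We answer this for IGEL, which records the degrees found at each distance from a vertex, on Erdős–Rényi graphs of average degree $d$. Above the connectivity threshold, the unordered collection of encodings determines the graph until $d$ reaches order $\log^3 n/(\log\log n)^2$. Beyond that order it fails at every depth. Where it succeeds, we find the required depth within a factor of $1.32$. The failure also disproves the claim that the encoding alone is at least as expressive as the Weisfeiler–Lehman test: almost every graph belongs to a counterexample.

## 1 Introduction

Message passing networks distinguish no more graphs than the Weisfeiler–Lehman test (1-WL) [3, 4]. One response is to compute structural features before training. Alvarez-Gonzalez, Kaltenbrunner and Gómez [1] proposed **IGEL**, which replaces the nested, hashed colors of 1-WL by one flat histogram of distances and degrees per vertex. They asked which graphs these histograms distinguish. They also observed that IGEL performs well in models that never see the adjacency matrix.

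Such a model can express only what the collection of histograms determines. A histogram does not say which vertex is attached to which, and it does not list the histograms of the neighbors of its root. So even when all encodings are distinct, it is unclear whether they determine the edges.

In this work we show that on random graphs they determine *every* edge, but only in a polylogarithmic window of densities. The upper end of the window reflects the amount of information in one encoding. A graph of average degree $d$ carries about $\frac12 d\log n$ nats per vertex. With less than this, IGEL confuses the graph with many very different ones. We prove that slightly more than twice this amount suffices for exact reconstruction.

Earlier results for comparable local statistics separate vertices, or separate two independent random graphs. Here the graph is separated from *all* other graphs. Appendix A reviews the related work.

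## 2 IGEL: Ego-Network Histograms as a Code for the Graph

Let $G=(V,E)$ be a simple graph on $n$ vertices, with distance $l_G$ and neighborhoods $N(v)$. For a vertex or vertex set $R$, let $S_\lambda(R)$ and $B_\lambda(R)$ be the sets of vertices at distance exactly $\lambda$ and at most $\lambda$ from $R$. The ego-network of depth $\alpha\ge1$ is $\mathcal E_v^\alpha=G[B_\alpha(v)]$. Its IGEL encoding [1] is the multiset
$$e_v^\alpha=\{\!\{\,(l_G(u,v),\ \deg_{\mathcal E_v^\alpha}(u)) : u\in B_\alpha(v)\,\}\!\}.$$
Let $h_\lambda(v)$ be the vector whose entry $\delta$ counts the vertices of $S_\lambda(v)$ that have degree $\delta$ in $G$. The encoding $e_v^\alpha$ determines $h_\lambda(v)$ for every $\lambda<\alpha$.

Two graphs are *$\alpha$-equivalent* if they have the same multiset $\{\!\{e_v^\alpha:v\in V\}\!\}$. IGEL *identifies* $G$ at depth $\alpha$ if every $\alpha$-equivalent graph is isomorphic to $G$.

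For negative results we use a stronger relation. An *$\alpha$-mate* of $G$ is a graph on $V$ with the same $e_v^\beta$ for every $v$ and every $\beta\le\alpha$. We allow $\alpha=\infty$. The *edit distance* between two graphs is the least number of edge insertions and deletions that makes them isomorphic.

### 2.1 The Capacity of an Encoding

Our random graph is $G(n,p)$, with $d=np$. Logarithms are natural, and *whp* means with probability tending to 1 as $n\to\infty$.

Put $\varphi(x)=x\log(x/d)-x+d$, with $\varphi(0)=d$. While ego-networks are small, entry $\delta$ of $h_\lambda(v)$ has mean and variance roughly $d^\lambda e^{-\varphi(\delta)}$. This motivates defining the *capacity* at depth $\alpha$ as
$$I(\alpha)=\frac12\sum_{\lambda=1}^{\alpha}\ \sum_{\delta\ge0}\big(\lambda\log d-\varphi(\delta)\big)_+ .$$

We say that IGEL *collapses* on $G$ up to depth $\alpha$ if $G$ has $\exp(\Omega(nd\log(n/d)))$ pairwise non-isomorphic $\alpha$-mates, each at edit distance $\Omega(nd)$ from $G$. These mates differ from $G$ in a constant fraction of the edges under every relabeling.

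## 3 Theoretical Findings

We first determine the densities at which IGEL identifies a random graph, and then the depth that it needs.

### 3.1 Density: Which Graphs Does IGEL Identify?

**— Relationship to 1-WL.** Lemma 1 of [1] states that graphs distinguished by 1-WL are distinguished by IGEL at a suitable depth. Its proof treats the flattening of nested multisets as lossless. The statement fails already for trees.

**Lemma 1.** *There are trees $T,T'$ on 26 vertices that are $\infty$-mates and are distinguished by 1-WL.*

*Proof.* A *bundle* is a pair of rooted paths whose roots are joined to a hub.

- Type 1 has a 2-vertex path rooted at an end and a 4-vertex path rooted at an inner vertex.
- Type 2 has two 3-vertex paths, one rooted at an end and one at its middle.

Both types have degrees $2,3$ at distance one from the hub, degrees $1,1,2$ at distance two, and degree $1$ at distance three.

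The tree $T$ has two adjacent hubs. One carries two bundles of type 1 and the other two of type 2. Exchange one bundle from each hub to obtain $T'$. A vertex reaches every bundle other than its own through that bundle's hub, so it sees the same distances and degrees in both trees. The outer layer of an ego-network in a tree consists of leaves. Hence all encodings agree.

Only $T$ has a vertex of degree 5 with two neighbors of degree 2 that are each adjacent to a leaf. 1-WL detects this. ∎

**— The window.** Put $d_*=\log^3n/(\log\log n)^2$.

**Theorem 1.** *There are absolute constants $0<c<C$ such that, for every fixed $\varepsilon>0$, the following hold whp for $G\sim G(n,d/n)$.*

*(a) If $1\le d\le\frac1{27}\log n$, then $G$ has a non-isomorphic $\infty$-mate.*

*(b) If $(1+\varepsilon)\log n\le d\le c\,d_*$, then IGEL identifies $G$ at every sufficiently large depth.*

*(c) If $C d_*\le d\le n/2$, then IGEL collapses on $G$ up to depth $\infty$.*

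The proof is in Appendix E. In range (b), whp the multiset of encodings determines every isomorphism invariant of $G$, including the output of any subgraph GNN.

For all $(1+\varepsilon)\log n\le d\le n/2$, whp 1-WL identifies $G$ [6, 7, 8], and so do the complete ego-networks of depth 4 [8, 10]. The loss in (c) is therefore caused by flattening. Taking $d=n/2$ shows that almost every graph belongs to a counterexample to [1, Lemma 1], even if all depths are concatenated. Message passing *on top of* IGEL features remains at least as strong as 1-WL, so the experiments of [1] are unaffected.

### 3.2 Depth: How Large Must the Ego-Networks Be?

**Theorem 2.** *Fix $0<\varepsilon<\frac12$, and let $d\to\infty$ with $d\le c\,d_*$. The following hold whp for $G\sim G(n,d/n)$.*

*(a) If $I(\alpha)\le(\frac12-\varepsilon)\,d\log n$, then IGEL collapses on $G$ up to depth $\alpha$.*

*(b) If $I(\alpha)\ge(1+\varepsilon)\,d\log n$, then every $\alpha$-equivalent graph is at edit distance $o(nd)$ from $G$.*

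*(c) If $I(\alpha)\ge(1+\varepsilon)\,d\log n$ and $d\ge(1+\varepsilon)\log n$, then IGEL identifies $G$ at depth $\alpha$.*

The proof is in Appendix D. Part (b) shows that the failure below the window affects only a vanishing fraction of the edges, however slowly $d$ grows. Evaluating $I$ (Lemma 3) gives an explicit depth.

**Corollary 1.** *Let $(1+\varepsilon)\log n\le d\le c\,d_*$ and*
$$\alpha_0=\left(\frac{225}{128}\cdot\frac{d\,\log^2n}{\log^3d}\right)^{1/5}.$$
*Whp IGEL collapses on $G$ up to depth $(1-\varepsilon)\alpha_0$, and identifies $G$ at every depth $\alpha\ge(2^{2/5}+\varepsilon)\alpha_0$.*

**— Reading edges from histograms.** Although $e_v^\alpha$ does not list the histograms of the neighbors of $v$, it usually determines their sum.

**Lemma 2.** *Suppose $v$ lies on no cycle of length at most $2k+2$. Then for $1\le\lambda\le k$,*
$$\sum_{u\in N(v)}h_\lambda(u)=h_{\lambda+1}(v)+\big(\deg v-1+\mathbf 1_{\lambda=1}\big)\,h_{\lambda-1}(v).$$

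*Proof.* Let $w$ be at distance $j$ from $v$, where $1\le j\le k+1$. Some neighbor of $v$ is at distance $j-1$ from $w$. No second neighbor is within distance $\min(j,k)$ of $w$, since the two shortest paths would avoid $v$ and yield a forbidden cycle. So $w$ is counted on the left once if $j=\lambda+1$, exactly $\deg v-1$ times if $j=\lambda-1$, and otherwise never. The vertex $v$ is counted $\deg v$ times when $\lambda=1$. ∎

Thus $N(v)$ solves a subset-sum problem whose items and target are read from the encodings. There are about $n^d$ competing subsets. We show that each succeeds with probability at most about $e^{-I(\alpha)}$, although the items all depend on the same graph and their ego-networks overlap. Edges on short cycles need a separate argument.

**— Richer encodings.** The node-centric ELENE encoding [2] is a function of the rooted ego-network. It determines IGEL, and is determined by IGEL when the ego-network is a tree. Our proofs of Lemma 1, Theorem 1(a,b) and Theorem 2 apply to every encoding with these three properties.

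## 4 Conclusions

Distance–degree histograms are a lossless description of a connected random graph up to average degree $\Theta(\log^3n/(\log\log n)^2)$. In that range they use their information within a factor of two of the counting bound. At higher densities they are far weaker than 1-WL.

The factor $2^{2/5}<1.32$ in Corollary 1 remains open, and we conjecture that $\alpha_0$ is the threshold. We have not determined the constants at the two ends of the window. Our reconstruction searches $n^{O(d)}$ sets per vertex, and we do not know a polynomial-time decoder.

## A Relation with Previous Works

**Flat encodings.** Slater [15] found non-isomorphic trees with the same multiset of sphere-size sequences. Lemma 1 is an example of the same kind for the finer IGEL statistic. Chen, Chen and Bruna [5] showed that precomputed multi-hop features separate far fewer rooted graphs than message passing, while still separating almost all pairs of graphs. Separating almost all pairs is weaker than identifying almost every graph.

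**Distance sequences and degree profiles.** Bollobás [13] distinguished the vertices of random graphs by their sphere sizes, and [14] carried this idea to graph learning. Histograms of neighbors' degrees give canonical labelings [7, 9], and their anti-concentration is used in [8, 9, 10]. Lemma 5 builds on these exposure arguments. They compare two vertices or edges, so polynomially small probabilities suffice. We need probabilities below $n^{-d}$, for signed sums over sets of up to about $2d$ vertices.

**Shotgun assembly.** Mossel and Ross [9] introduced reconstruction from complete rooted neighborhoods; see [10, 11, 12] for later thresholds. The basic method recognizes a neighbor's smaller neighborhood inside the neighborhood of the root. Histograms do not show these overlaps, and Lemma 2 takes their place. That lemma is the classical recurrence for non-backtracking walks. Seeking the unique sparse solution of such a linear system is the viewpoint of compressed sensing.

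**Walk counts.** The numbers of walks of all lengths below $n$ from each vertex identify $G(n,1/2)$ whp [17, 18]. Verbitsky and Zhukovskii [16] show that lengths up to 3 distinguish its vertices. They also observe by counting that lengths $o(\sqrt{n/\log n})$ do not identify it. Our negative results use the same counting principle.

## B Capacity and Typical Properties

For a depth $k$, write $L=k\log d$ and $J=\{\delta\in\mathbb Z_{\ge0}:\varphi(\delta)\le2L\}$.

**Lemma 3.** *Let $d,k\to\infty$.*

*(i) $|J|\ge\sqrt d$, $\max J=O(d+L)$, $I(k)=\Theta(kL|J|)$ and $I(k+1)\sim I(k)$.*

*(ii) If $L=o(d)$, then $I(k)\sim\frac{4\sqrt2}{15}\sqrt d\,(\log d)^{3/2}k^{5/2}=\frac12(k/\alpha_0)^{5/2}\,d\log n$.*

*Proof.* (i) The bounds on $J$ follow from $\varphi(d+x)\le x^2/d$ and from $\varphi(x)\ge x$ for $x\ge e^2d$. Only $\delta\in J$ contribute to $I(k+1)$. Hence $I(k)\le kL|J|$ and $I(k+1)-I(k)\le L|J|$.

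The function $\varphi$ is convex and vanishes at $d$. Shrinking the interval $\{\varphi\le2L\}$ toward $d$ by a factor of 8 therefore gives $\Omega(|J|)$ integers with $\varphi\le L/4$. Each gives a term of at least $L/4$ for every $\lambda\ge k/2$. This proves the lower bound on $I(k)$.

(ii) On $J$ we have $\varphi(d+x\sqrt d)=(1+o(1))x^2/2$. Hence
$$I(k)\sim\frac{\sqrt d}2\sum_{\lambda\le k}\int_{\mathbb R}\Big(\lambda\log d-\frac{x^2}2\Big)_+dx=\frac{2\sqrt2}3\sqrt d\sum_{\lambda\le k}(\lambda\log d)^{3/2},$$
and summing gives the claim. ∎

For $\log n\le d\le c\,d_*$ we have $\alpha_0\to\infty$ and $\alpha_0\log d=o(d)$. So Corollary 1 follows from Theorem 2 and part (ii).

**The working depth.** From here to the end of Appendix D, assume $d\to\infty$ and $d\le c\,d_*$. For a constant $0<\rho<2$, let $k$ be the largest integer with $I(k)\le\rho\,d\log n$. At bounded depth the capacity is $O(d\log d)=o(d\log n)$. Thus $k\to\infty$, and Lemma 3(i) gives $I(k)\sim\rho\,d\log n$.

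If $d\le\log n$, part (i) also gives $k=O(\log^{3/4}n)$. If $d\ge\log n$, part (ii) gives $k\le2\alpha_0\le2(2c)^{1/5}\log n/\log\log n$. We fix $c$ so small that, for large $n$,
$$k\le10^{-4}\log n/\log\log n.\tag{1}$$

**Lemma 4.** *Whp $G$ has the following properties.*

*(P1) All degrees are at most $\log^4n$, and $|B_{k+1}(v)|\le n^{1/100}$ for all $v$.*

*(P2) Every subgraph with $t\le\log^5n$ vertices has at most $t+t/(100k)$ edges.*

*Proof.* (P1) follows from Chernoff's bound and (1). For (P2), put $j=\lfloor t/(100k)\rfloor+1$. By (1), the expected number of subgraphs with $t$ vertices and $t+j$ edges is at most
$$n^t(t^2p)^{t+j}=(t^2d)^{t+j}n^{-j}\le(\log^{13}n)^{(100k+1)j}\,n^{-j}\le n^{-1/2}.$$
Now sum over $t$. ∎

We also use the following estimates. The first is uniform over $n-\sqrt n\le n'\le n$ and $\delta\le\log^4n$, a range that contains $J$. The second is Stirling's formula.
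$$\Pr[\mathrm{Bin}(n',p)=\delta]\sim\Pr[\mathrm{Poi}(d)=\delta],\qquad\frac{e^{-\varphi(\delta)}}{e\sqrt{\delta+1}}\le\Pr[\mathrm{Poi}(d)=\delta]\le e^{-\varphi(\delta)}.\tag{2}$$

## C Sums of Encodings Rarely Coincide

Fix a constant $\gamma\in(0,1]$ and put $q=\gamma d/2$. Given a set $R$ of *roots*, call $r\in R$ *free* if the following holds for every $1\le\lambda\le k$: at least $q^{\lambda-1}$ vertices of $S_\lambda(R)$ have $r$ as their only nearest root and have exactly one neighbor in $B_\lambda(R)$.

**Lemma 5.** *Fix $R\subseteq V$, a function $f:R\to\mathbb Z$, and the set of edges that meet $R$. Let all pairs disjoint from $R$ be edges independently with probability $p$. Let $y_\lambda$ be a vector determined by the edges that meet $B_{\lambda-1}(R)$. Consider the event that $|B_k(R)|\le\sqrt n$, some root with $f(r)\ne0$ is free, and*
$$\sum_{r\in R}f(r)\,h_\lambda(r)=y_\lambda\qquad(1\le\lambda\le k).\tag{3}$$
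*Its probability is at most $e^{-(1-o(1))I(k)}$, uniformly in all these choices.*

*Proof.* We expose the graph layer by layer from $R$. At the start of step $\lambda$, the edges meeting $B_{\lambda-1}(R)$ are known. They determine $y_\lambda$, all the sets $S_\lambda(r)$, and whether the earlier equations hold.

Expose the edges inside $S_\lambda(R)$. The event can still occur only if two conditions hold. First, $|B_\lambda(R)|\le\sqrt n$. Second, for some $r$ with $f(r)\ne0$, there is a set $X\subseteq S_\lambda(R)$ of $m=\lceil q^{\lambda-1}\rceil$ vertices as in the definition of a free root. Both conditions are now decided. If they hold, choose $r$ and $X$ by a fixed rule.

The vertices of $S_\lambda(R)$ have independent numbers of neighbors outside $B_\lambda(R)$. Each has law $\pi=\mathrm{Bin}(n',p)$, where $n'=n-|B_\lambda(R)|$. Condition on these numbers for the vertices outside $X$. A vertex of $X$ enters equation $\lambda$ only through $r$, and its degree is one plus its number of outside neighbors. The equation therefore prescribes the histogram of $m$ independent samples from $\pi$.

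This histogram is distributed as independent $\mathrm{Poi}(m\pi_\delta)$ variables conditioned to sum to $m$. The conditioning event has probability at least $1/(e\sqrt m)$, and every atom of $\mathrm{Poi}(\mu)$ is at most $\min(1,\mu^{-1/2})$. So equation $\lambda$ holds with conditional probability at most
$$e\sqrt m\,\exp\Big(-\frac12\sum_{\delta\in J}\big(\log(m\pi_\delta)\big)_+\Big).$$

Since $d,k\to\infty$, we have $\log m=\lambda\log d-o(L)$. By (2) and Lemma 3(i), $\log\pi_\delta\ge-\varphi(\delta)-o(L)$ on $J$. Both estimates are uniform. Multiplying over the $k$ steps gives
$$\exp\big(-I(k)+o(kL|J|)+O(kL)\big).$$
Both error terms are $o(I(k))$ by Lemma 3(i). ∎

Other roots may lie close to a given root and block its branches. We next show that they cannot block all roots at once. Call a neighbor $u$ of $r$ *thick* if, for every $0\le i<k$, at least $q^i$ vertices are at distance $i$ from $u$ in $G-r$. Call $r$ *rich* if it has at least 8 thick neighbors.

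**Lemma 6.** *Assume (P2), and let $1\le|R|\le4d$.*

*(i) Fewer than $2|R|$ edges of $G[B_k(R)]$ lie outside a breadth-first forest rooted at $R$.*

*(ii) If at least half of the roots are rich, then some root is free.*

*Proof.* (i) Otherwise take $2|R|$ such edges, the forest paths from their endpoints to the roots, and all of $R$. This subgraph has $t\le5k|R|\le\log^5n$ vertices and $t+|R|$ edges, contradicting (P2).

(ii) The non-forest edges have fewer than $4|R|$ endpoints, counted with multiplicity. So the tree of some rich root $r$ contains at most 7 of them. Among 8 thick neighbors of $r$, one is therefore a child $u$ of $r$ whose subtree contains no such endpoint.

This subtree is joined to the rest of $G[B_k(R)]$ only by the edge $ru$. Its vertices at depth $\lambda\le k$ are exactly those at distance $\lambda-1$ from $u$ in $G-r$, so there are at least $q^{\lambda-1}$ of them. Each has $r$ as its only nearest root, and its parent as its only neighbor in $B_\lambda(R)$. ∎

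**Lemma 7.** *Let $\rho=1+2\eta$ with $0<\eta<\frac12$. Whp there do not exist a vertex $v$, a set $A\subseteq N(v)$ of rich vertices and a set $A'\subseteq V\setminus A$ such that $1\le|A|=|A'|\le(1+\eta)d$ and*
$$\sum_{u\in A}h_\lambda(u)=\sum_{u\in A'}h_\lambda(u)\qquad(1\le\lambda\le k).$$

*Proof.* Fix $v,A,A'$ with $|A|=a$. Put $R=A\cup A'$ and $f=\mathbf 1_A-\mathbf 1_{A'}$. The event $A\subseteq N(v)$ has probability at most $p^a$ and depends only on pairs meeting $R$. Under (P1) and (P2), Lemma 6 shows that a violation implies the event of Lemma 5 with $y_\lambda=0$. The total probability is therefore at most
$$o(1)+n\sum_{a\le(1+\eta)d}\binom nap^a\,n^a\,e^{-(1-o(1))I(k)}\le o(1)+n\,e^d\,n^{(1+\eta)d-(1+2\eta-o(1))d},$$
which tends to zero. ∎

## D Proof of Theorem 2

### D.1 Recovering Almost All Edges

For parts (b) and (c), take $\eta=\varepsilon/4$ and $\rho=1+2\eta$. Since $I(k+2)\sim(1+\varepsilon/2)\,d\log n$, we have $\alpha\ge k+2$ for large $n$.

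Let $H$ be any graph that is $\alpha$-equivalent to $G$. After relabeling $H$, the two graphs have the same $h_\lambda(v)$ for all $v$ and all $\lambda\le k+1$. In particular they have the same degrees. Every probabilistic statement below concerns $G$ alone, so the conclusions hold for all $H$ at once.

Call a cycle *short* if its length is at most $2k+2$. Call $v$ *clean* if
$$|S_{\lambda+1}(v)|=\sum_{u\in S_\lambda(v)}(\deg u-1)\qquad(1\le\lambda\le k).$$
This can be read from the histograms, so $G$ and $H$ have the same clean vertices. The condition says that every edge meeting $B_k(v)$ belongs to a breadth-first tree from $v$. Hence a clean vertex lies on no short cycle, and every other vertex is within distance $k$ of a short cycle.

Call $v$ *settled* if it lies on no short cycle of either graph and $N_G(v)=N_H(v)$. Apply Lemma 2 in both graphs, cancel the common neighbors, and use Lemma 7. This gives the following rule.

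> $(\ast)$ Suppose $v$ lies on no short cycle of either graph, its neighbors in $G$ are rich, and $|N_G(v)\setminus N_H(v)|\le(1+\eta)d$. Then $v$ is settled.

*Proof of (b).* Take $\gamma=1$, and fix $v$. Since $|B_{k+1}(v)|\le n^{1/100}$ whp, the standard breadth-first coupling identifies $G[B_{k+1}(v)]$ whp with a $\mathrm{Poi}(d)$ Galton–Watson tree cut at depth $k+1$.

By Chernoff's bound, such a tree has at least $(d/2)^i$ vertices in every generation $i$ with probability at least
$$1-\sum_{i\ge0}e^{-d(d/2)^i/8}\ge\tfrac12.$$
So the number of thick children of a neighbor of $v$ dominates $\mathrm{Poi}(d/2)$. In the tree, the expected number of neighbors of $v$ that are not rich is at most $de^{-\Omega(d)}=o(1)$.

Thus, with probability $1-o(1)$, the vertex $v$ is clean, has degree at most $(1+\eta)d$, and has only rich neighbors. Every such vertex is settled by $(\ast)$. By Cauchy–Schwarz and Markov's inequality, the degrees of the other vertices sum to $o(nd)$ whp. The degrees in $H$ are the same, so $G$ and $H$ differ in $o(nd)$ edges. ∎

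### D.2 Recovering Every Edge

*Proof of (c).* Let $d\ge(1+\varepsilon)\log n$. We need three more properties, which hold whp.

— *Every vertex is rich.* By Chernoff's bound, we can choose $\gamma=\gamma(\varepsilon)$ so that all degrees are at least $\gamma d$. Apply Lemma 6(i) with $R=\{r\}$. All but at most two neighbors of $r$ then head subtrees that branch at least $\gamma d-1\ge q$ ways down to depth $k$.

— *Few neighbors are heavy.* Call a vertex *heavy* if its degree exceeds $(1+\eta)d$, and put $K=\lceil8/\eta^2\rceil$. Suppose $v$ has $K$ heavy neighbors. Each has more than $(1+\eta)d-K$ neighbors outside these $K+1$ vertices, and these counts are independent. The probability that this happens for some $v$ is at most $nd^Ke^{-K\eta^2d/4}=o(1)$.

— *Short cycles are far apart.* By (P2), a connected subgraph with fewer than $100k$ vertices has at most one cycle. So the sets $B_{k+1}(Q)$, for the short cycles $Q$ of $G$, are pairwise disjoint and non-adjacent. Each induces a graph whose only cycle is $Q$.

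Let $W$ be the set of vertices on short cycles of $G$, and let $U=B_k(W)$.

**Step 1: vertices outside $U$.** These vertices are clean, so those that are not heavy are settled by $(\ast)$. A heavy vertex $v\notin U$ has at most one neighbor in $U$, and hence at most $K+1$ unsettled neighbors in $G$. Its settled neighbors belong to $N_H(v)$. So $(\ast)$ settles $v$ too.

**Step 2: vertices outside $W$.** Let $Z\subseteq U$ be the set of unsettled vertices. Suppose $v\in Z$ has at most one $G$-neighbor in $Z$. Its degree and its settled neighbors are the same in both graphs, so it also has at most one $H$-neighbor in $Z$. A short cycle through $v$ in either graph would contain a settled vertex, which is impossible. Then $(\ast)$ settles $v$, a contradiction.

Hence every vertex of $G[Z]$ has degree at least 2. Since $G[U]$ consists of the short cycles with trees attached, $Z\subseteq W$.

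**Step 3: the cycles.** Now $G$ and $H$ can differ only inside $W$. The graph $G[W]$ is 2-regular, and therefore so is $H[W]$. In both graphs, the same disjoint trees hang from the vertices of $W$ down to depth $k+1$. Let $t_j(r)$ be the histogram of $G$-degrees at depth $j$ in the tree at $r$, with $t_j=0$ for $j<0$.

Suppose $w\in W$ has different neighbors in the two graphs. Let $\ell(r)$ and $\ell'(r)$ be the distances from $w$ to $r$ in $G[W]$ and $H[W]$, replacing values above $k+1$ by $k+2$. Let $R$ consist of the $r\in W$ with $\min(\ell(r),\ell'(r))\le k+1$, so that $|R|\le4k+5$. Computing $h_{\lambda+1}(w)$ in both graphs gives
$$\sum_{r\in R}t_{\lambda+1-\ell(r)}(r)=\sum_{r\in R}t_{\lambda+1-\ell'(r)}(r)\qquad(1\le\lambda\le k).\tag{4}$$

Let $F$ be the set of edges of $G[W]$ that meet $R$, and consider $G-F$ with root set $R$. In this graph $|B_k(R)|\le\sqrt n$. Every root is free, because the hanging trees branch at least $\gamma d-2\ge q$ ways. Moreover $t_j(r)=h_j(r)$ for $1\le j\le k$, and $t_0(r)$ is the unit vector at $\deg_{G-F}(r)+2$.

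The terms $t_{\lambda+1}(w)$ cancel in (4). The terms of index $\lambda$ have coefficients $f=\mathbf 1_{\ell=1}-\mathbf 1_{\ell'=1}$, which are not all zero. The terms of lower index are determined by the edges of $G-F$ that meet $B_{\lambda-1}(R)$. So (4) has the form (3), and the event of Lemma 5 occurs in $G-F$.

For each fixed choice of $(R,F,\ell,\ell')$, Lemma 5 applies to $G-F$, since every pair in $F$ meets $R$. There are $n^{O(k)}$ choices, and $k=o(d)$ by (1). The probability that the event occurs for some choice is at most $n^{O(k)}e^{-(1-o(1))I(k)}=o(1)$. Hence whp $H=G$. ∎

### D.3 Too Little Capacity Forces Collapse

Call $(e_v^\beta)_{v\in V,\,\beta\le\alpha}$ the *table* of $G$, and put $\Lambda=\frac12nd\log(n/d)$. The next lemma holds whenever $d\to\infty$ and $d\le n/2$, without the assumption $d\le c\,d_*$.

**Lemma 8.** *Suppose that, for a constant $\xi>0$, the table lies whp in a fixed set of size at most $e^{(1-\xi)\Lambda}$. Then whp IGEL collapses on $G$ up to depth $\alpha$.*

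*Proof.* Whp $G$ has $(1+o(1))nd/2$ edges. Each such graph has probability at most $p^{|E|}=e^{-(1+o(1))\Lambda}$. Among these graphs, those with a table in the given set and at most $e^{\xi\Lambda/2}$ mates have total probability $o(1)$. So whp $G$ has more than $e^{\xi\Lambda/2}$ mates.

We have $n!=e^{o(\Lambda)}$. At most $n!\,(en/(\zeta d))^{\zeta nd}$ labeled graphs are within edit distance $\zeta nd$ of $G$, and this is at most $e^{\xi\Lambda/4}$ for a small constant $\zeta>0$. Discard these mates and divide by $n!$. ∎

*Proof of (a).* Take $\rho=\frac12-\varepsilon$. It suffices to treat $\alpha=k$.

For each $v$ and $0\le\lambda<k$, let $s=|S_\lambda(v)|$ and $n'=n-|B_\lambda(v)|$. Let $g_\delta$ count the vertices of $S_\lambda(v)$ with exactly $\delta$ neighbors outside $B_\lambda(v)$. If $\mathcal E_v^k$ is a tree, these counts determine $e_v^\beta$ for all $\beta\le k$.

Given the edges meeting $B_{\lambda-1}(v)$ (none if $\lambda=0$), we have $g_\delta\sim\mathrm{Bin}(s,\pi_\delta)$, where $\pi=\mathrm{Bin}(n',p)$. Also $\mathbb E s\le d^\lambda$. By (P1), we may restrict to $\delta\le\log^4n$ and take each expectation below on the event $n'\ge n-\sqrt n$, where (2) applies. We describe the table in three parts.

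— *Ego-networks that are not trees* are recorded in full. Expose a breadth-first tree first and the remaining pairs afterwards. This shows that $\mathcal E_v^k$ has at most $n^{1/100}$ vertices and contains a cycle with probability at most $pn^{1/50}$. So whp there are at most $\sqrt n$ such ego-networks, and this part has $e^{o(n)}$ possibilities.

— *Rare degrees* are recorded by one triple $(v,\lambda,\delta)$ for each vertex counted by a $g_\delta$ with $\delta\notin J$. Chernoff's bound gives $\Pr[\mathrm{Poi}(d)\notin J]\le2e^{-2L}$, so the expected number of triples is $O(ne^{-L})$. Whp there are at most $n$, which gives $e^{O(n\log n)}$ possibilities.

— *The remaining counts* are recorded by the integers $s$ and $g_\delta-\lfloor s\pi_\delta\rfloor$ for $\delta\in J$. The sphere sizes determine $\pi$. Call these $M=nk(|J|+1)$ integers $z_i$. Put $\sigma_i=d^\lambda$ for a sphere size, and $\sigma_i=\exp\big(\frac12(\lambda\log d-\varphi(\delta))_+\big)$ otherwise. The binomial variance and (2) give $\mathbb E|z_i|\le3\sigma_i$. By Markov's inequality and Lemma 3(i), whp
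$$\sum_i\log(1+|z_i|)\le\sum_i\log\sigma_i+\sum_i\frac{|z_i|}{\sigma_i}\le nI(k)+nkL+M\sqrt L=:Y,$$
and $Y\sim nI(k)$. The number of integer vectors that obey this bound is at most
$$e^{(1+\varepsilon)Y}\Big(\sum_{z\in\mathbb Z}(1+|z|)^{-1-\varepsilon}\Big)^M=e^{(1+\varepsilon+o(1))\,nI(k)}.$$

Since $nI(k)\sim(1-2\varepsilon)\Lambda$, the three parts together have at most $e^{(1-\varepsilon)\Lambda}$ possibilities for large $n$. Lemma 8 completes the proof. ∎

## E Proof of Theorem 1

*Proof of (a).* Let $T,T'$ be the trees of Lemma 1. The expected number of components of $G$ isomorphic to $T$ is $\Theta(nd^{25}e^{-26d})=\Omega(n^{1/27})$. Distinct components are disjoint. Two disjoint sets both span such components with probability $1+o(1)$ times the product of their individual probabilities. By Chebyshev's inequality, whp such a component exists. Replacing it by $T'$ gives a non-isomorphic $\infty$-mate. ∎

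*Proof of (b).* This follows from Theorem 2(c), because $I(\alpha)$ is increasing and unbounded in $\alpha$. ∎

*Proof of (c).* Here $d/\log n\to\infty$. We bound the number of layers and then the number of degrees that occur in each.

Suppose $S_\lambda(v)$ is nonempty and $|B_\lambda(v)|\le n/2$. Given the earlier layers, $|S_{\lambda+1}(v)|$ is binomial with mean at least $\frac14\min(d|S_\lambda(v)|,n)$. It falls below half its mean with probability at most $e^{-d/32}$. So whp every ball has more than $n/2$ vertices after $O(\log n/\log d)$ steps, and the diameter is $D=O(\log n/\log d)$. Encodings do not change beyond depth $D$.

Put $\omega=4\sqrt{d\log n}$. A $\mathrm{Bin}(n',p)$ variable with $n'\le n$ deviates from its mean by more than $\omega$ with probability $o(n^{-3})$. We apply this to three families of counts, each binomial given the earlier breadth-first exposure:

- the degrees in $G$;
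- the number of neighbors in $S_{\beta-1}(v)$ of a vertex outside $B_{\beta-1}(v)$;
- the number of neighbors in $S_\beta(v)$ of a vertex of $S_\beta(v)$.

The first family gives the degrees in the inner layers of $\mathcal E_v^\beta$. The other two add up to the degrees in its outer layer. So whp the degrees in any one layer of any ego-network lie in an interval of length at most $4\omega$.

For each $v$, the encodings at all depths are therefore described by $O(D)$ histograms: the vectors $h_\lambda(v)$ and one outer layer per depth. Each histogram is specified by $O(\omega)$ integers between $0$ and $n$. Thus whp the table lies in a fixed set whose size has logarithm
$$O(nD\,\omega\log n)=O\!\left(\frac{\log^{5/2}n}{\sqrt d\,\log d\,\log(n/d)}\right)\Lambda .$$
The coefficient of $\Lambda$ is $O(C^{-1/2})$ for $Cd_*\le d\le\sqrt n$, and $o(1)$ for $\sqrt n\le d\le n/2$. For a large absolute constant $C$ it is at most $\frac12$, and Lemma 8 applies with $\alpha=\infty$. ∎
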